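# Optimal Tightness Criteria for the Generalized Empirical Process in $D[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two tightness criteria for the generalized empirical process in $D[0,1]$ with the $J_1$ topology. Both allow any continuous marginal distribution, any kernel distribution function and any bandwidths. The first, for a process that is tight at one point, replaces the Shao–Yu condition by an integral test on the $L^p$ norms of the increments. For $p>1$ and concave bounds that vary regularly enough with $n$, we show that the test is exact. The second concerns a class of positively dependent sequences that contains all MTP$_2$ sequences. For this class, summability of the covariances of the uniformly transformed variables implies tightness, and no nonincreasing nonsummable rate does. For stationary MTP$_2$ sequences and vanishing bandwidths we obtain weak convergence under the same condition.

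## 1. Introduction

Let $\{X_j\}_{j\ge1}$ be identically distributed random variables (r.v.'s) with a continuous distribution function (d.f.) $F$. Given a d.f. $K$ and bandwidths $h_{n,j}>0$, consider the estimator of $F$ and its mean

$$\widetilde F_n(x)=\frac1n\sum_{j=1}^nK\Big(\frac{x-X_j}{h_{n,j}}\Big),\qquad G_n(x)=E\widetilde F_n(x).$$

Following Ziemba [1], we call

$$\alpha_n(x)=\sqrt n\,\big[\widetilde F_n(x)-G_n(x)\big],\qquad x\in[0,1],\tag{1}$$

the *generalized empirical process*. Its special cases include:

(i) the kernel-type process of Cai and Roussas [2], for $h_{n,j}=h_n$;

(ii) the process built on the recursive estimator of Li et al. [3], for $h_{n,j}=h_j$;

(iii) the standard empirical process, denoted by $\alpha_n^0$, for $K=I_{[0,\infty)}$.

Shao and Yu [4] derived tightness of the standard process from the inequality

$$E|\alpha_n(x)-\alpha_n(y)|^p\le C\big(|x-y|^{p_1}+n^{-p_2/2}|x-y|^{p_3}\big),\tag{2}$$

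where $p>2$, $p_1>1$, $0\le p_3\le1$ and $p_2+p_3>1$. The main theorem of [1] extends this criterion to (1), without stationarity. It assumes that $X_j\in[0,1]$, that $F$ has two bounded derivatives, that $K$ has mean zero, finite variance and a bounded density, and that $nh_{n,j}^4\to0$. Other criteria based on moment bounds appear in [5–7].

Our first aim is to determine which moment bounds force tightness. Theorem 1 replaces (2) by an integral test, for any $p\ge1$, and replaces the conditions on $F$, $K$ and $h_{n,j}$ by tightness of $\alpha_n(0)$. Its proof is a chaining argument of a standard kind. Theorem 3 shows that, for $p>1$ and within a class of regular concave bounds, every failure of the test is realized by a sequence of uniform r.v.'s. Integral tests for the continuity of a single process, and counterexamples made of randomly placed peaks, are classical (cf. [8, 9]). Here the test is cut off at $n^{-1/2}$, and the peaks must be produced by the empirical measures of one sequence.

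Our second aim is to find the right covariance condition in the application to multivariate totally positive of order 2 (MTP$_2$) r.v.'s. Put $U_j=F(X_j)$ and suppose that $\operatorname{Cov}(U_j,U_{j+r})=O(r^{-a})$ uniformly in $j$. For stationary associated sequences, weak convergence of $\alpha_n^0$ was proved by Yu [10] for $a>7.5$. Shao and Yu [4] lowered this exponent, and Louhichi [11] reached $a>4$. Demichev [12] obtained $a>(5+\sqrt{17})/4$ when, in addition, all pairs are stochastically increasing. For MTP$_2$ sequences, the best condition known to us is $a>2$, from [1].

We prove that for MTP$_2$ sequences it suffices to have

$$\sum_{r\ge1}\sup_j\operatorname{Cov}(U_j,U_{j+r})<\infty,\tag{3}$$

so that any $a>1$ will do (Theorem 8). This holds for every $K$ and all bandwidths, without stationarity. No nonincreasing nonsummable rate is sufficient (Theorem 9). The proof uses neither (2) nor chaining, and it needs only a monotonicity property of conditional laws that is weaker than MTP$_2$. We make no claim about general associated or negatively associated sequences.

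Section 2 contains the integral test and its converse. In Section 3 we prove a maximal inequality, which gives the second criterion in Section 4. Section 5 treats weak convergence.

## 2. Tightness Criterion

Let $\|\cdot\|_p$ be the $L^p$ norm, let $w(\varphi,\delta)$ be the uniform modulus of continuity of $\varphi$ on $[0,1]$, and let $w_F(\delta)=\sup_{x\in\mathbf R}[F(x+\delta)-F(x)]$. Then $w_F(\delta)\to0$ as $\delta\to0$. The letter $C$ denotes constants that may change from line to line.

We use Theorem 15.5 of [13]. It states that if $\{\alpha_n(0)\}$ is tight and $\lim_{\delta\to0}\limsup_nP(w(\alpha_n,\delta)\ge\epsilon)=0$ for all $\epsilon>0$, then $\{\alpha_n\}$ is tight in $D[0,1]$ and its limit points have continuous paths. We shall also use the identity

$$K\Big(\frac{x-X_j}{h}\Big)=\int I[X_j\le x-hz]\,dK(z).\tag{4}$$

It shows that the modulus of continuity of $G_n$ is at most $w_F$.

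**Theorem 1.** *Let $F$ be continuous, and let $K$ and $h_{n,j}$ be arbitrary. Let $p\ge1$, and let $\omega_n:[0,\infty)\to[0,\infty)$ be nondecreasing functions such that*

$$\|\alpha_n(x)-\alpha_n(y)\|_p\le\omega_n\big(|x-y|+|G_n(x)-G_n(y)|\big),\qquad x,y\in[0,1].\tag{5}$$

*If*

$$\lim_{\delta\to0}\limsup_{n\to\infty}J_n(\delta)=0,\qquad\text{where }J_n(\delta)=\int_{n^{-1/2}}^{\delta}\frac{\omega_n(u)}{u^{1+1/p}}\,du,\tag{6}$$

*then $\lim_{\delta\to0}\limsup_n\|w(\alpha_n,\delta)\|_p=0$. In particular, $\{\alpha_n\}$ is tight in $D[0,1]$ if and only if $\{\alpha_n(0)\}$ is tight.*

*Proof.* Fix $n$ and put

$$T(x)=\frac{x+G_n(x)-G_n(0)}{1+G_n(1)-G_n(0)},\qquad \xi=\alpha_n\circ T^{-1}.$$

The map $T$ is an increasing homeomorphism of $[0,1]$, and the denominator lies in $[1,2]$. Hence $\|\xi(s)-\xi(t)\|_p\le\omega_n(2|s-t|)$ and $w(\alpha_n,\delta)\le w(\xi,\delta+w_F(\delta))$. Since $\widetilde F_n$ is nondecreasing, so is $\xi(t)+2\sqrt n\,t$.

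Let $D_i=\max_{1\le m\le 2^i}|\xi(m2^{-i})-\xi((m-1)2^{-i})|$. Then $\|D_i\|_p\le2^{i/p}\omega_n(2^{1-i})$. For $t_i=2^{-i}\lfloor2^it\rfloor$ we have $|\xi(t_i)-\xi(t_{i-1})|\le D_i$, and monotonicity gives $|\xi(t)-\xi(t_l)|\le D_l+2\sqrt n\,2^{-l}$. Thus, for $l>k$,

$$\|w(\xi,2^{-k})\|_p\le4\sum_{i=k}^l2^{i/p}\omega_n(2^{1-i})+4\sqrt n\,2^{-l}.$$

Fix $k$ and $A\ge1$. Take $n>4^k$, and choose $l$ with $A\sqrt n\le2^l<2A\sqrt n$. Each term with $2^{1-i}\ge n^{-1/2}$ is at most $C_p\int_{2^{1-i}}^{2^{2-i}}\omega_n(u)u^{-1-1/p}du$. The remaining terms add up to at most

$$C_p(A\sqrt n)^{1/p}\omega_n(n^{-1/2})\le C_pA^{1/p}J_n(2n^{-1/2}).$$

Therefore $\|w(\xi,2^{-k})\|_p\le C_pA^{1/p}J_n(2^{2-k})+4/A$. Let $n\to\infty$, then $k\to\infty$, and then $A\to\infty$. ∎

**Corollary 2.** *Let $F$ be continuous, $p\ge1$, $\gamma>p$, $0\le r<1$ and $\varepsilon_n\to0$. If $\{\alpha_n(0)\}$ is tight and, for $x\ne y$,*

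$$E|\alpha_n(x)-\alpha_n(y)|^p\le\frac{C|x-y|}{\log^\gamma(e/|x-y|)}+\varepsilon_n\,n^{-(1-r)/2}|x-y|^r,\tag{7}$$

*then $\{\alpha_n\}$ is tight in $D[0,1]$.*

*Proof.* Let $\omega_n(u)^p$ be the right side of (7) with $|x-y|$ replaced by $u\wedge1$. Then (5) holds, and $J_n(\delta)\le C\log^{1-\gamma/p}(e/\delta)+C\varepsilon_n^{1/p}$. ∎

The corollary contains the main theorem of [1]. Indeed, (2) implies (7), with $r=p_3$ if $p_3<1$ and with $r$ close to $1$ if $p_3=1$. Moreover, under the assumptions of [1] we have $F(0)=F'(0)=0$ and $F''$ is bounded on $\mathbf R$, so that

$$E|\alpha_n(0)|\le2\sqrt n\,G_n(0)\le Cn^{-1/2}\sum_{j\le n}\min\{1,h_{n,j}^2\}\to0.$$

We turn to the converse.

**Theorem 3.** *Let $p>1$, and let $\omega_n:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. Suppose that, for each $u$, the sequence $n^{1/2}\omega_n(u)$ is nondecreasing and $n^{-1/2}\omega_n(u)$ is nonincreasing. If (6) fails, then there is a sequence of uniform $[0,1]$ r.v.'s such that*

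$$\|\alpha_n^0(x)-\alpha_n^0(y)\|_p\le\omega_n(|x-y|)+Cn^{-1/2}\log(n+1)\tag{8}$$

*for all $n,x,y$, while $\{\alpha_n^0\}$ is not tight in $D[0,1]$.*

Adding the last term of (8) to $\omega_n$ changes $J_n(\delta)$ by $o(1)$, so it has no effect on (6).

*Proof.* Put $\delta_k=1/(k+3)$ and $N_0=0$. Since (6) fails, there are $c>0$ and integers $N_k>\delta_k^{-2}$ such that $N_{k+1}\ge2^{N_k}$ and $J_{N_k}(\delta_k)\ge c$.

*Step 1: the peaks.* Fix $k$ and write $a=N_k^{-1/2}$. Let $\widetilde\omega$ be equal to $\omega_{N_k}$ on $[a,\delta_k]$, linear on $[0,a]$ with $\widetilde\omega(0)=0$, and constant on $[\delta_k,\infty)$. This function is concave and does not exceed $\omega_{N_k}$. Hence $\widetilde\omega(u)=\int(u\wedge v)\,\mu(dv)$ for a finite measure $\mu$ on $[a,\delta_k]$. By Fubini's theorem,

$$\int v^{1-1/p}\mu(dv)=\frac{p-1}{p^2}\int_0^\infty\frac{\widetilde\omega(u)}{u^{1+1/p}}\,du\ge\frac{(p-1)c}{p^2}.$$

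Put $\kappa=\min\{1/2,(p-1)c/(8p^2)\}$. Multiplying $\mu$ by a number not exceeding $1/8$, we get a measure $\nu$ with $\int v^{1-1/p}\nu(dv)=\kappa$. Let $\tau_v$ be the $1$-periodic function equal to $(1-|x|/v)_+$ on $[-1/2,1/2]$, and define

$$\psi_k=\int v^{1-1/p}\,\tau_v\,\nu(dv).$$

Then $0\le\psi_k\le\psi_k(0)=\kappa$ and $\psi_k(\pm\delta_k)=0$. The Lipschitz constant of $\psi_k$ is at most $\kappa/a\le\sqrt{N_k}/2$. Since $\|\tau_v(\cdot+u)-\tau_v\|_{L^p[0,1]}\le4v^{1/p-1}(u\wedge v)$, Minkowski's inequality gives

$$\|\psi_k(\cdot+u)-\psi_k\|_{L^p[0,1]}\le\tfrac12\,\omega_{N_k}(u).\tag{9}$$

*Step 2: the sequence.* Let $W,V_1,V_2,\dots$ be independent and uniform on $[0,1]$. The random function

$$Q_k(x)=x+N_k^{-1/2}\big[\psi_k(x-V_k)-\psi_k(-V_k)\big]$$

is an increasing homeomorphism of $[0,1]$, and $EQ_k(x)=x$. For $N_{k-1}<j\le N_k$, let $X_j$ be the image under $Q_k^{-1}$ of the fractional part of $W+j\sqrt2$. Then $P(X_j\le x)=EQ_k(x)=x$.

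Among any $m$ consecutive multiples of $\sqrt2$ modulo $1$, the number falling in an arc of length $\lambda$ is $m\lambda+O(\log(m+1))$, uniformly in the arc [14, Chapter 2, Section 3]. Let $N_{k-1}<n\le N_k$, and let $n_l$ be the number of indices $j\le n$ in $(N_{l-1},N_l]$. At most $\log_2n$ indices belong to the blocks $l\le k-2$. Consequently, uniformly over $x$ and the sample space,

$$\alpha_n^0(x)=\sum_{l\in\{k-1,k\},\ l\ge1}\frac{n_l}{\sqrt{nN_l}}\big[\psi_l(x-V_l)-\psi_l(-V_l)\big]+O\Big(\frac{\log(n+1)}{\sqrt n}\Big).\tag{10}$$

Since $n_l\le n\wedge N_l$, the monotonicity assumptions give $n_l(nN_l)^{-1/2}\omega_{N_l}\le\omega_n$. Now (8) follows from (9) and (10).

*Step 3: failure of tightness.* For $n=N_k$, the coefficient in (10) tends to $1$ for $l=k$ and to $0$ for $l=k-1$. On the event $1/4<V_k<3/4$, both differences $\alpha_n^0(V_k)-\alpha_n^0(V_k\pm\delta_k)$ therefore exceed $\kappa/2$ for large $k$.

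If all cells of a partition are longer than $\delta>2\delta_k$, then $V_k$ shares a cell with one of the points $V_k\pm\delta_k$. The Skorokhod modulus $w'$ thus satisfies $\limsup_nP(w'(\alpha_n^0,\delta)\ge\kappa/2)\ge1/2$ for every $\delta>0$. This contradicts the necessary condition for tightness in [13, Theorem 15.2]. ∎

## 3. A Maximal Inequality for the Standard Empirical Process

The r.v.'s $U_j=F(X_j)$ are uniform on $[0,1]$. Write $U=(U_1,\dots,U_n)$, and call a function of $U$ *increasing* if it is bounded, Borel and nondecreasing in each coordinate. We say that the sequence is *tail monotone* if, for all $j\le n$ and every increasing $g$, both functions

$$u\mapsto E[g(U)\mid U_j\le u],\qquad u\mapsto E[g(U)\mid U_j>u]\tag{11}$$

are nondecreasing on $(0,1)$. This property is preserved when every $U_j$ is replaced by $1-U_j$.

Tail monotonicity is a weak form of the positive regression dependence of Benjamini and Yekutieli [15], which asks that $E[g(U)\mid U_j=u]$ be nondecreasing. It holds in the following two cases.

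(i) *MTP$_2$ sequences*, that is, those whose finite-dimensional densities satisfy $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Such a density remains MTP$_2$ after conditioning on $U_j\le v$, and MTP$_2$ laws are associated [16]. Under this conditioning, $g(U)$ and $I[U_j>u]$ are therefore nonnegatively correlated. This gives the first monotonicity in (11), and the second is symmetric.

(ii) *Gaussian sequences with nonnegative correlations*, and their strictly increasing transforms. Here $(X_1,\dots,X_n)$ is the sum of $X_j$ times a nonnegative vector and a vector independent of $X_j$.

Throughout this section the sequence is tail monotone. We put $\theta_{ij}=\operatorname{Cov}(U_i,U_j)$ and

$$\Lambda_n(b)=\frac1n\sum_{\substack{i,j\le n\\|i-j|\ge b}}\theta_{ij},\qquad\Theta_n=\Lambda_n(0).$$

The upper bound in (12) below is the inequality of Matuła [17] used in [1, 12]. We prove it under the present hypothesis.

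**Lemma 4.** *Let $g$ be increasing, and let $\varphi,\psi$ be bounded nondecreasing functions on $[0,1]$. Then $\operatorname{Cov}(g(U),\varphi(U_j))\ge0$. The function $H_{ij}(u,v)=P(U_i\le u,U_j\le v)-uv$ satisfies*

$$\theta_{ij}\min\{u,1-u\}\min\{v,1-v\}\le H_{ij}(u,v)\le4\theta_{ij},\tag{12}$$

*and*

$$0\le\operatorname{Cov}(\varphi(U_i),\psi(U_j))\le4\theta_{ij}\,[\varphi(1)-\varphi(0)]\,[\psi(1)-\psi(0)].\tag{13}$$

*Proof.* By (11), $E[g(U)\mid U_j>u]\ge Eg(U)$. Up to a constant, $\varphi$ is almost everywhere a positive mixture of the functions $I[\,\cdot>u]$. This proves the first assertion, and also that $H_{ij}\ge0$.

Taking $g=I[U_i>u]$ in (11) shows that $H_{ij}(u,v)/v$ is nonincreasing and $H_{ij}(u,v)/(1-v)$ is nondecreasing in $v$. The same is true in the other variable. Hence

$$H_{ij}(u,v)\ge H_{ij}(s,t)\min\Big\{\frac us,\frac{1-u}{1-s}\Big\}\min\Big\{\frac vt,\frac{1-v}{1-t}\Big\}.$$

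By Hoeffding's identity, $\iint H_{ij}=\theta_{ij}$. Integration over $(u,v)$ gives the upper bound in (12), and integration over $(s,t)$ gives the lower bound. Finally, the covariance in (13) equals $\iint H_{ij}\,d\varphi\,d\psi$. ∎

For $0\le u\le1/2$ we use the classical compensator decomposition $I[U_j\le u]-u=\ell_j(u)-m_j(u)$, where

$$\ell_j(u)=\int_0^u\frac{I[U_j>v]-(1-v)}{1-v}\,dv,\qquad m_j(u)=-\log(1-U_j\wedge u)-I[U_j\le u].$$

Both terms are centered. The r.v. $m_j(u)$ is a nondecreasing function of $U_j$, and $|m_j(u)|\le1$. For $u\le v$, the increment $\ell_j(v)-\ell_j(u)$ is a nondecreasing function of $U_j$ whose range has length at most $2(v-u)$.

The next observation is the basis of the proof. It shows that sums of the $m_j$ are demimartingales, in the sense of Newman and Wright [18], with respect to the *space* variable.

**Lemma 5.** *For every increasing $g$, the function $u\mapsto E[g(U)m_j(u)]$ is nondecreasing on $[0,1/2]$.*

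*Proof.* We may assume that $Eg(U)=0$. The function $\pi(u)=E[g(U)\mid U_j>u]$ is continuous and nondecreasing, with $\pi(0)=0$. Since $m_j(u)=\ell_j(u)+u-I[U_j\le u]$,

$$E[g(U)m_j(u)]=\int_0^u\pi(v)\,dv+(1-u)\pi(u)=\int_0^u(1-v)\,d\pi(v).\qquad∎$$

We also need a shifted version of the pathwise Doob inequality of Acciaio et al. [19].

**Lemma 6.** *Let $r_0=0,r_1,\dots,r_s$ be real numbers, let $r_t^*=\max_{i\le t}r_i$, and let $f(r)=(r-\epsilon)_+$ with $\epsilon\ge0$. Then*

$$f(r_s^*)^2\le4f(r_s)^2-4\sum_{t<s}f(r_t^*)(r_{t+1}-r_t)\le4\sum_{t<s}\big[f(r_s)-f(r_t^*)\big](r_{t+1}-r_t).\tag{14}$$

*Proof.* Put $y_t=f(r_t^*)$, so that $y_0=0$. If $y_t>y_{t-1}$, then $r_t-\epsilon=y_t$. Summation by parts gives

$$\sum_{t<s}y_t(r_{t+1}-r_t)=y_s(r_s-\epsilon)-\sum_{t=1}^s(y_t-y_{t-1})y_t\le y_sf(r_s)-\frac{y_s^2}2\le f(r_s)^2-\frac{y_s^2}4.$$

The second inequality in (14) follows from $f(r_s)^2\le f(r_s)r_s$. ∎

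To accommodate different bandwidths, we let each indicator have its own threshold. For $j\le n$ fix numbers $0\le u_j(0)\le\dots\le u_j(N)\le1$, and put

$$\beta(t)=\frac1{\sqrt n}\sum_{j=1}^n\big(I[U_j\le u_j(t)]-u_j(t)\big),\qquad t=0,\dots,N.$$

Given integers $0=t_0<\dots<t_q=N$, write $\operatorname{osc}_k\beta=\max_{t_{k-1}\le s,t\le t_k}|\beta(s)-\beta(t)|$.

**Theorem 7.** *Let $U_1,\dots,U_n$ be uniform and tail monotone, and suppose that $u_j(t_k)-u_j(t_{k-1})\le\eta\le1$ for all $j,k$. Then, for every $\epsilon\in(0,1]$ and every integer $b\ge1$,*

$$E\max_{k\le q}(\operatorname{osc}_k\beta)^2\le C\Big[\epsilon^2+\Lambda_n(b)+b\,\Theta_n\Big(\frac\eta{\epsilon^2}+\frac1{\epsilon\sqrt n}\Big)\Big],\tag{15}$$

*where $C$ is an absolute constant.*

*Proof.* We proceed in five steps.

*Step 1: reduction to $u_j\le1/2$.* The function $\zeta_j(u)=I[U_j\le u]-u$ satisfies

$$\zeta_j(u)=\zeta_j(u\wedge\tfrac12)+\zeta_j(u\vee\tfrac12)-\zeta_j(\tfrac12).$$

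The last term does not affect oscillations. For each $u$, the middle term is almost surely the negative of the corresponding function for $1-U_j$, evaluated at $(1-u)\wedge\frac12$. After reversing the order of $t$, it has the same form as the first term.

We may therefore assume that all $u_j(t)\le1/2$. Then $\beta=L-M$, where

$$L(t)=\frac1{\sqrt n}\sum_j\ell_j(u_j(t)),\qquad M(t)=\frac1{\sqrt n}\sum_jm_j(u_j(t)).$$

Below, $\sigma\in\{1,-1\}$ is a fixed sign and $\eta_{jk}=u_j(t_k)-u_j(t_{k-1})$.

*Step 2: the process $L$.* Apply the first inequality of (14), with $\epsilon=0$, to $r_t=\sigma[L(t)-L(t_{k-1})]$ for $t_{k-1}\le t\le t_k$. The r.v. $\sigma r_t^*$ is a maximum or a minimum of increasing functions of $U$, so it is increasing. The increment $L(t+1)-L(t)$ is a sum of centered nondecreasing functions of single coordinates. By Lemma 4, $E[r_t^*(r_{t+1}-r_t)]\ge0$, and hence

$$E(r_{t_k}^*)^2\le4\operatorname{Var}\big(L(t_k)-L(t_{k-1})\big)\le\frac{64}n\sum_{i,j}\theta_{ij}\eta_{ik}\eta_{jk}.$$

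Summing over $k$ and over both signs, we obtain

$$\sum_kE(\operatorname{osc}_kL)^2\le C\eta\,\Theta_n.\tag{16}$$

*Step 3: distant indices.* In this step we allow any $\epsilon\ge0$ and $b\ge0$. For a vector $z=(z(0),\dots,z(N))$ and $t_{k-1}\le t<t_k$, define

$$\Psi_t(z)=\sigma\Big\{f\big(\sigma[z(t_k)-z(t_{k-1})]\big)-f\Big(\max_{t_{k-1}\le s\le t}\sigma[z(s)-z(t_{k-1})]\Big)\Big\}.$$

Put

$$R_k=\max_{t_{k-1}\le t\le t_k}\sigma[M(t)-M(t_{k-1})],\qquad\Delta_j(t)=m_j(u_j(t+1))-m_j(u_j(t)).$$

By Lemma 6,

$$\sum_kEf(R_k)^2\le\frac4{\sqrt n}\sum_j\sum_{t<N}E[\Psi_t(M)\Delta_j(t)].\tag{17}$$

The function $\Psi_t$ is not monotone, but $z(t_{k-1})+z(t_k)-\Psi_t(z)$ is nondecreasing in every coordinate of $z$. To see this, let $\phi(y)=\sigma f(\sigma y)$, which is nondecreasing and $1$-Lipschitz. The expression in question equals

$$\big[z(t_k)-\phi(z(t_k)-z(t_{k-1}))\big]+\big[z(t_{k-1})+\phi(y_t-z(t_{k-1}))\big],$$

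where $y_t$ is the maximum (if $\sigma=1$) or the minimum (if $\sigma=-1$) of $z(s)$ over $t_{k-1}\le s\le t$. Each bracket is nondecreasing in $z$.

Let $M^j(t)=n^{-1/2}\sum_{i:|i-j|\ge b}m_i(u_i(t))$. Each $M^j(t)$ is an increasing function of $U$, so Lemma 5 yields

$$E[\Psi_t(M^j)\Delta_j(t)]\le E\big[(M^j(t_{k-1})+M^j(t_k))\Delta_j(t)\big].\tag{18}$$

Fix $i,j$ and put $B(k,l)=E[m_i(u_i(t_k))\,m_j(u_j(t_l))]$. By Lemma 5, $B$ is nondecreasing in both arguments. By (13), $0\le B\le16\theta_{ij}$. When the right side of (18) is summed over $t$, the contribution of the index $i$ is $n^{-1/2}$ times

$$\sum_k\big\{[B(k-1,k)-B(k-1,k-1)]+[B(k,k)-B(k,k-1)]\big\}\le2\sum_k[B(k,k)-B(k-1,k-1)]\le32\theta_{ij}.$$

It follows that

$$\frac1{\sqrt n}\sum_j\sum_{t<N}E[\Psi_t(M^j)\Delta_j(t)]\le32\Lambda_n(b).\tag{19}$$

For $b=0$ we have $M^j=M$. Thus (17) and (19), with $b=\epsilon=0$, give the preliminary bound

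$$\sum_kER_k^2\le128\,\Theta_n.\tag{20}$$

Together with (16), this implies

$$\sum_kE(\operatorname{osc}_k\beta)^2\le C\Theta_n.\tag{21}$$

*Step 4: close indices.* Return to the given $\epsilon$ and $b$. If $8b>\epsilon\sqrt n$, then (15) follows from (21). Assume therefore that $8b\le\epsilon\sqrt n$.

Since $|M-M^j|\le2b/\sqrt n$, the increments of $M$ and $M^j$ differ by at most $4b/\sqrt n\le\epsilon/2$. On the event $R_k\le\epsilon/2$, both $\Psi_t(M)$ and $\Psi_t(M^j)$ consequently vanish for $t_{k-1}\le t<t_k$. For such $t$ we get

$$|\Psi_t(M)-\Psi_t(M^j)|\le\frac{8b}{\sqrt n}\,I[R_k>\epsilon/2].$$

Moreover,

$$\frac1n\sum_j\sum_{t=t_{k-1}}^{t_k-1}|\Delta_j(t)|\le\frac1n\sum_j\big(I[u_j(t_{k-1})<U_j\le u_j(t_k)]+2\eta_{jk}\big)\le3\eta+\frac{\operatorname{osc}_k\beta}{\sqrt n}.$$

By (20), $\sum_kP(R_k>\epsilon/2)\le512\,\Theta_n/\epsilon^2$. Using the Cauchy–Schwarz inequality and (21), we obtain

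$$\begin{aligned}\frac1{\sqrt n}\sum_j\sum_{t<N}E\big|[\Psi_t(M)-\Psi_t(M^j)]\Delta_j(t)\big|&\le8b\sum_kE\Big[I[R_k>\epsilon/2]\Big(3\eta+\frac{\operatorname{osc}_k\beta}{\sqrt n}\Big)\Big]\\&\le Cb\,\Theta_n\Big(\frac\eta{\epsilon^2}+\frac1{\epsilon\sqrt n}\Big).\end{aligned}\tag{22}$$

*Step 5: conclusion.* We have $\max_kR_k^2\le2\epsilon^2+2\sum_kf(R_k)^2$. By (17), (19) and (22), $E\max_kR_k^2$ is bounded by the right side of (15). The oscillation $\operatorname{osc}_kM$ is the sum of the values of $R_k$ for the two signs. Adding (16) completes the proof. ∎

## 4. Tightness of the Kernel-Type Empirical Process

The bound (15) depends on the thresholds only through $\eta$. It can therefore be integrated against an arbitrary kernel.

**Theorem 8.** *Let $\{X_j\}$ be tail monotone, for instance MTP$_2$, with a continuous common d.f. $F$. Suppose that*

$$\lim_{b\to\infty}\limsup_{n\to\infty}\Lambda_n(b)=0,\tag{23}$$

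*which is the case under (3). Then, for every d.f. $K$ and all bandwidths $h_{n,j}>0$,*

$$\sup_nE\sup_{x\in[0,1]}\alpha_n(x)^2<\infty,\qquad\lim_{\delta\to0}\limsup_{n\to\infty}E\,w(\alpha_n,\delta)^2=0.$$

*In particular, $\{\alpha_n\}$ is tight in $D[0,1]$, and its limit points have continuous paths.*

Condition (23) is an averaged form of the condition of Cox and Grimmett [20].

*Proof.* We have $1/12\le\Theta_n\le\Lambda_n(b)+b/6$, so $\Theta_n$ is bounded. By (4),

$$\alpha_n(x)=\int\beta_n^z(x)\,dK(z),\qquad\beta_n^z(x)=\frac1{\sqrt n}\sum_j\big(I[X_j\le x-h_{n,j}z]-F(x-h_{n,j}z)\big).\tag{24}$$

Fix $q\ge1$ and a finite set $S\subset[0,1]$ containing all the points $k/q$. For each $z$, the restriction of $\beta_n^z$ to $S$ is almost surely a process of the form considered in Theorem 7, with thresholds $F(x-h_{n,j}z)$. For the cells $S\cap[(k-1)/q,k/q]$ we may take $\eta=w_F(1/q)$, whatever $z$ and the bandwidths are.

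The largest oscillation over these cells is a seminorm. By Jensen's inequality, (15) therefore holds for $\alpha_n$ restricted to $S$. Let $S$ increase to the set of rationals in $[0,1]$. Right-continuity gives

$$E\,w(\alpha_n,1/q)^2\le C\Big[\epsilon^2+\Lambda_n(b)+b\,\Theta_n\Big(\frac{w_F(1/q)}{\epsilon^2}+\frac1{\epsilon\sqrt n}\Big)\Big].$$

To prove the second assertion, let $n\to\infty$, then $q\to\infty$, and finally $b\to\infty$ and $\epsilon\to0$. For the first, take $q=b=\epsilon=1$ and note that $E\alpha_n(0)^2\le4\Theta_n$ by (13). ∎

The rate in (3) cannot be relaxed, even for the standard process.

**Theorem 9.** (a) *Let $\{\vartheta_r\}$ be positive and nonincreasing, with $\sum_r\vartheta_r=\infty$. There is an MTP$_2$ sequence of uniform r.v.'s such that $\sup_j\operatorname{Cov}(U_j,U_{j+r})\le\vartheta_r$ for all $r\ge1$ and $\{\alpha_n^0\}$ is not tight.*

(b) *There is a stationary tail monotone sequence of uniform r.v.'s such that $\operatorname{Cov}(U_1,U_{1+r})\le1/(r+1)$ and $\{\alpha_n^0\}$ is not tight.*

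*Proof.* In both cases $U_j=\Phi(Z_j)$, where $\Phi$ is the standard normal d.f. and $\{Z_j\}$ is a standardized Gaussian sequence with correlations $\rho_{ij}\ge0$. The Hermite expansion gives $\operatorname{Cov}(U_i,U_j)\le\rho_{ij}$ and

$$\alpha_n^0(1/2)=-\frac1{\sqrt{2\pi n}}\sum_{j\le n}Z_j+Y_n,\qquad EY_n^2\le\frac1n\sum_{i,j\le n}\rho_{ij}^2.$$

The first term is Gaussian. Tightness therefore fails if, along a subsequence, $n^{-1}\sum\rho_{ij}\to\infty$ while $n^{-1}\sum\rho_{ij}^2$ remains bounded. For (b), take $\rho_{ij}=1/(|i-j|+1)$, which is positive definite by Pólya's criterion.

For (a), Cauchy's condensation test gives $\sum_d\min\{2^d\vartheta_{2^d},1\}=\infty$. We may thus choose $1=c_0>c_1>\dots>0$ such that $c_d\le\min\{\vartheta_{2^d},2^{-d}\}$ for $d\ge1$ and $\sum_d2^dc_d=\infty$. With independent standard normal r.v.'s $\xi_{d,k}$, put

$$Z_j=\sum_{d\ge0}(c_d-c_{d+1})^{1/2}\,\xi_{d,\lceil j2^{-d}\rceil}.$$

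Then $\rho_{ij}=c_d$, where $d$ is the least integer with $\lceil i2^{-d}\rceil=\lceil j2^{-d}\rceil$. Since $|i-j|<2^d$, we have $\rho_{ij}\le\vartheta_{|i-j|}$ for $i\ne j$. For $n=2^D$,

$$\frac1n\sum_{i,j\le n}\rho_{ij}=1+\sum_{d=1}^D2^{d-1}c_d\to\infty,\qquad\frac1n\sum_{i,j\le n}\rho_{ij}^2=1+\sum_{d=1}^D2^{d-1}c_d^2\le2.$$

It remains to check the MTP$_2$ property. The tails, starting at the levels $0,\dots,D$, of the series defining $Z_1,\dots,Z_{2^D}$ are indexed by a binary tree whose leaves carry the $Z_j$. Their joint density is the normal density of the root times one factor $C\exp(-(y-y')^2/2s)$ for each edge, so it is MTP$_2$. This property passes to marginals and to increasing transforms of the coordinates [16]. ∎

## 5. Weak Convergence under Stationarity

It remains to identify the limit. The result covers both the kernel-type and the recursive process, with no condition on the speed at which the bandwidths vanish.

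**Theorem 10.** *Let $\{X_j\}$ be stationary with a continuous d.f. $F$. Suppose that it is either MTP$_2$, or tail monotone and ergodic. If*

$$\sum_{r\ge1}\operatorname{Cov}(U_1,U_{1+r})<\infty\tag{25}$$

*and $n^{-1}\sum_{j\le n}\min\{h_{n,j},1\}\to0$, then, for every d.f. $K$,*

$$\alpha_n\longrightarrow B\quad\text{weakly in }D[0,1].$$

*Here $B$ is a centered Gaussian process with continuous paths and covariance*

$$\sigma^2(x,y)=F(x\wedge y)-F(x)F(y)+\sum_{r\ge1}\big[H_{1,1+r}(F(x),F(y))+H_{1,1+r}(F(y),F(x))\big].$$

*If (25) fails, then $\operatorname{Var}\alpha_n^0(x)\to\infty$ and $\sigma^2(x,x)=\infty$ at every $x$ with $0<F(x)<1$.*

*Proof.* The last assertion follows from the lower bound in (12). Assume (25). Then (23) holds, and Theorem 8 gives tightness and continuity of the limit points. A stationary associated sequence whose covariances tend to zero is ergodic [21, Theorem 7], so $\{U_j\}$ is ergodic in both cases.

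*Step 1: removal of the kernel.* Fix $x$ and $z$, and consider the summands of $\sqrt n\,[\beta_n^z(x)-\alpha_n^0(x)]$, with $\beta_n^z$ as in (24). The $j$th has variance at most $w_F(h_{n,j}|z|)$. By (12), the covariance of the $i$th and the $j$th is at most $16\theta_{ij}$ in absolute value. Hence

$$E|\alpha_n(x)-\alpha_n^0(x)|^2\le2b\int\frac1n\sum_{j\le n}w_F(h_{n,j}|z|)\,dK(z)+16\Lambda_n(b).$$

The integral tends to zero by dominated convergence. Letting $b\to\infty$, we see that it suffices to treat the finite-dimensional distributions of $\alpha_n^0$.

*Step 2: the central limit theorem.* We use Stein's argument [22]. A linear combination of values of $\alpha_n^0$ has the form $W=n^{-1/2}\sum_jY_j$. Here $Y_j=\varphi_1(U_j)-\varphi_2(U_j)$, where $\varphi_1,\varphi_2$ are bounded, centered and nondecreasing. Put $\overline Y_j=\varphi_1(U_j)+\varphi_2(U_j)$ and

$$W^j=n^{-1/2}\sum_{i:|i-j|\ge b}Y_i,\qquad\overline W^j=n^{-1/2}\sum_{i:|i-j|\ge b}\overline Y_i.$$

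Let $\phi$ be a function with $|\phi'|\le1$ and bounded $\phi''$. Both $\overline W^j\pm\phi(W^j)$ are increasing functions of $U$, so Lemma 4 gives

$$\frac1{\sqrt n}\sum_j|E[Y_j\phi(W^j)]|\le\frac1{\sqrt n}\sum_jE[\overline Y_j\overline W^j]\le C\Lambda_n(b).$$

By Taylor's formula,

$$E[W\phi(W)]=E\Big[\phi'(W)\,\frac1n\sum_{|i-j|<b}Y_iY_j\Big]+O\Big(\frac{b^2}{\sqrt n}\Big)+O(\Lambda_n(b)).$$

By the ergodic theorem, the average on the right converges in $L^1$ to $\sum_{|r|<b}E[Y_1Y_{1+|r|}]$. As $b\to\infty$, this sum tends to $s^2=\sum_{r\in\mathbf Z}E[Y_1Y_{1+|r|}]$, and the series converges absolutely by (13). Thus $E[W\phi(W)]-s^2E\phi'(W)\to0$.

Apply this to multiples of $\sin(t\,\cdot)$ and $\cos(t\,\cdot)$. Since $EW^2$ is bounded, the characteristic function $\chi$ of any subsequential limit of $W$ satisfies $\chi'(t)=-s^2t\chi(t)$. The limit is therefore $\mathcal N(0,s^2)$. This is the law of the corresponding linear combination of values of $B$, and the Cramér–Wold device completes the proof. ∎

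For independent r.v.'s, Theorem 10 gives the convergence of the recursive process whenever $h_j\to0$. In [1, Theorem 7] this was obtained with (2) as an additional hypothesis.
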